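# Region Defense in Dynamic Defender-Attacker Blotto Games (dDAB) with Limited Information: Each Doubling of a Robot Team Buys One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a region guarding problem in dynamic Defender-Attacker Blotto games. A team of $X$ defenders must never be outnumbered by $Y$ attackers at any node of a region, and it sees only $k$ hops beyond that region. It must be able to win in every surrounding graph that offers no shortcut between nodes of the region. For a path, the defensible size is known to be linear in $k$. We optimize over all shapes. For fixed teams of indivisible robots with $X=2^{d+1}Y$, where $d\ge1$ is an integer, we prove that the largest defensible region has $\Theta(k^d)$ nodes as $k\to\infty$. For all other ratios above four, this determines the exponent to within one. For infinitely divisible assets the same construction works, and we prove a weaker polynomial upper bound. We then determine which lattices profit fully from sensing. A $d$-dimensional lattice torus of side $n>k\ge1$ needs a force ratio of order $(n/k)^d$ if the convex hull of its steps is a parallelepiped. Every other lattice, including the triangular and cubic ones, needs more by a positive power of $k$.

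## I. Introduction

The designer of a robotic security system can invest in more robots or in sensors that give earlier warning. To choose between the two, one needs to know how much territory a given team can hold with a given amount of warning, against an opponent who watches the team and reacts to it.

Colonel Blotto games [1] model contests in which each location goes to the side with more assets. The dynamic Defender-Attacker Blotto (dDAB) game of Shishika et al. [2] makes the assets travel through a graph. Guan et al. [3] analyze a given graph with full information by set-based dynamic programming. Limited sensing was introduced by Chen et al. [4]. They show that, in the worst surrounding graph, a shortest path with $L$ nodes can be defended with sensing horizon $k$ exactly when

$$X\ge\Big(3\Big\lfloor \frac{L}{2k+3}\Big\rfloor+\min\{L \bmod (2k+3),\,3\}\Big)Y. \tag{1}$$

Thus the defensible length is roughly proportional to the product of force and horizon. They leave other shapes of objective open.

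A related notion of guarding arises in the game of cops and robbers, where a fully visible intruder must be caught just after it enters a subgraph. One cop can guard a shortest path [5]. González Hermosillo de la Maza and Mohar [6] show that the graphs one cop can guard in every distance-preserving host are exactly the Helly graphs. They also raise the question of what several cops can guard.

In this work, we ask how large a region of any shape a team can defend in the setting of [4]. The product law (1) turns out to be special to one dimension. For indivisible robots, the force ratio controls the *exponent* of the horizon: ratios $4,8,16,\dots$ defend regions of order $k,k^2,k^3,\dots$ nodes, and no region of larger order. The upper bound assumes no symmetry or geometry of the region. We also show that shape matters. Among lattices, only those whose steps have a parallelepiped as convex hull convert sensing into savings at the best rate. For all others, no bounded force suffices at all sizes, even with unlimited sensing.

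Several ingredients come from earlier work. Our policy extends the recentering platoons of [4], using McShane's extension formula [7] and the superposition principle of [3], [4]. Attaching a tree to the objective extends the attachments used in [4], [6]. Our counting argument is inspired by the halving algorithm of online learning [8]. Lower bounds on grids are known against *faster* evaders [9], [10], and the use of many scales is familiar from that setting. Here both sides have the same speed.

## II. Problem Formulation

All graphs are finite, connected and undirected. A *region* is a graph $H$ with $|H|$ nodes. It is defended inside a graph $G$, called the *environment*.

**Assumption 1.** $H$ is a subgraph of $G$, and any two nodes of $H$ are at the same distance in $G$ as in $H$.

For a path, this is the shortest path assumption of [4]. We write $\operatorname{dist}$ for distance in $G$, and $\operatorname{diam}P$ for the largest distance between two nodes of a set $P$.

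The defender has $X$ assets, the attacker has $Y>0$ assets, and $\rho=X/Y$ is the *force ratio*. Their allocations over the nodes of $G$ are $x(t)$ and $y(t)$. The attacker chooses $y(0)$, and the defender sees it and chooses $x(0)$. In round $t$ the defender first moves from $x(t)$ to $x(t+1)$. The attacker sees this and then moves from $y(t)$ to $y(t+1)$. In a move, each asset stays in place or crosses one edge. The defender wins if

$$x_q(t)\ge y_q(t)\qquad\text{for all } q\in H \text{ and } t\ge0. \tag{2}$$

We distinguish two kinds of assets. *Fractional* assets can be split into arbitrary real amounts. For *robots*, all amounts held or moved are integers.

After the start, the defender observes $y_v(t)$ only if $\operatorname{dist}(v,H)\le k$, where $k\in\{0,1,\dots,\infty\}$. The other nodes are *hidden*. A defender policy is deterministic, and may depend on $G$ and on all past observations. Our impossibility results cover all such policies, while the policies that we construct need no memory.

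We call $H$ **$k$-defensible** if the defender has a winning policy in every environment that satisfies Assumption 1.

### A. Properties of Region Guarding Games

An *attack tree* is a rooted tree whose leaves all have the same depth $T\ge1$ and are labeled by nodes of $H$. The *height* of a tree node is $T$ minus its depth. We require that the labels below any tree node of height $h$ be at mutual distance at most $2h$ in $H$. We attach the tree to $H$ by identifying each leaf with its label.

**Lemma 1.** *Attaching an attack tree gives an environment that satisfies Assumption 1. A tree node of height $h$ is at distance $h$ from $H$.*

*Proof.* Give the nodes of $H$ height zero. Height changes by at most one along an edge, and descending the tree reaches $H$ in $h$ steps. This proves the second claim. Now consider a path that leaves $H$, runs through the tree and returns to $H$. If its highest node has height $h$, its length is at least $2h$. Both of its ends are labels below that node, so it can be replaced by a path in $H$ that is no longer. ∎

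In these environments the attacker will start at the root, keep its assets together, and descend one level per round. Suppose that it stands at height $h$ and the defender has replied. The defender then has $h-1$ moves left before the attacker lands on $H$. The defender is free to use the tree as well.

**Lemma 2.** *Let $H$ be $k$-defensible with ratio $\rho$, for either kind of asset.*

1. *A subset of $H$ of diameter at most $2$ has at most $\rho$ nodes. In particular, all degrees in $H$ are at most $\rho-1$.*
2. *If $k<\infty$, a subset of $H$ whose nodes are pairwise more than $2k$ apart has at most $\rho$ nodes. In particular, $\operatorname{diam}H<\rho(2k+1)$.*

*Proof.* For the first claim, attach a tree of depth one labeled by the subset. The state $x(1)$ must have at least $Y$ assets on every label.

For the second, join a root to the nodes of the subset by internally disjoint paths of length $T>\max\{k,\operatorname{diam}H\}$. The state $x(T-k)$ is chosen while the attacker is still hidden, so it does not depend on which path is taken. It must have at least $Y$ assets within distance $k$ of each node of the subset, and these balls are disjoint. Taking every $(2k+1)$-th node of a shortest path of length $\operatorname{diam}H$ gives the diameter bound. ∎

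## III. Main Results

Our first theorem gives the tradeoff between force, sensing and territory over all regions.

**Theorem 1.** *Let $d\ge1$ and $k\ge0$ be integers.*

*(a) If $X\ge2^{d+1}Y$, then for either kind of asset there is a $k$-defensible region with $(k+2)^d+(k+1)^d$ nodes.*

*(b) If the assets are robots and $X\le2^{d+1}Y$, then every $k$-defensible region has at most $C(k+1)^d$ nodes, where $C$ depends only on $X$ and $d$.*

*Hence, for fixed robot teams with $X=2^{d+1}Y$, the largest $k$-defensible region has $\Theta(k^d)$ nodes as $k\to\infty$.*

For robots with any ratio $\rho\ge4$, the exponent therefore lies between $\lfloor\log_2\rho\rfloor-1$ and $\lceil\log_2\rho\rceil-1$. For $3\le\rho\le4$, the paths of [4] are optimal up to a constant factor among all regions. Our constant $C$ is exponential in $X$, so part (b) does not pass to the limit of infinitely divisible assets. For those we prove a weaker bound.

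**Proposition 1.** *With fractional assets, ratio $\rho$ and $k<\infty$, every $k$-defensible region has at most $e\,\big(\rho^2(2k+1)\big)^{\rho-1}$ nodes.*

The second theorem concerns prescribed shapes. Let $S\subset\mathbb Z^d\setminus\{0\}$ be a finite set of steps that generates $\mathbb Z^d$ and satisfies $S=-S$. For $n\ge2$, the *lattice torus* $H_n$ has node set $(\mathbb Z/n\mathbb Z)^d$, with $v$ joined to $v+s$ for each $s\in S$. Cycles are the simplest example. Let $\rho(n,k)$ be the infimum of the ratios for which $H_n$ is $k$-defensible with fractional assets. A *parallelepiped* is an invertible linear image of $[-1,1]^d$.

**Theorem 2.** *Let $k\in\{0,1,\dots,\infty\}$ and $\ell=\min\{k+1,n\}$. There are constants $c,C,\alpha>0$, depending only on $S$, such that the following hold.*

*(a) If the convex hull of $S$ is a parallelepiped, then*
$$c\,(n/\ell)^d\le\rho(n,k)\le C\,(n/\ell)^d .$$

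*(b) Otherwise,*
$$\rho(n,k)\ge c\,(n/\ell)^d\,\ell^{\alpha}.$$

*The same bounds hold for robots.*

Case (a) includes cycles and the square lattice. With enough sensing, these are defended by a bounded force at every size, as paths are. Case (b) includes the triangular lattice and the nearest-neighbor lattice in every dimension $d\ge3$. These need a ratio of at least $cn^\alpha$ even when the attacker is always visible.

## IV. Proof of Theorem 1

Subsection A constructs the region and its defense. Subsection B shows that no region of larger order can be defended by robots. Subsection C proves Proposition 1.

### A. Sufficient Algorithm

For $m\ge1$, let $Q(m)$ consist of the points of $\{-m,\dots,m\}^d$ whose coordinates all have the same parity. Two points are adjacent if they differ by exactly one in every coordinate. This graph is connected and has $(m+1)^d+m^d$ nodes.

An *$m$-box* in $H$ is the image of a map $\iota:Q(m)\to H$ that sends edges to edges and satisfies

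$$\operatorname{dist}(\iota z,\iota z')\ge\|z-z'\|_\infty\qquad\text{for all } z,z'. \tag{3}$$

Fix an $m$-box with $m\le k+1$, and fix an environment. For a node $v$ of $G$ and $1\le i\le d$, define

$$
\begin{aligned}
u_i(v)&=\min_{z\in Q(m)}\big(z_i+\operatorname{dist}(v,\iota z)\big),\\
r(v)&=\max\big\{0,\;m-\max\{1,\operatorname{dist}(v,H)\}\big\},\\
\phi_i(v)&=\operatorname{median}\{-r(v),\,u_i(v),\,r(v)\}.
\end{aligned}
$$

The integer point $\phi(v)$ is the attacker's shadow. It is pulled toward the center of the box as the attacker retreats.

**Lemma 3.** *Each $\phi_i$ takes values in $[-(m-1),m-1]$, changes by at most one along an edge, and vanishes on hidden nodes. If $v$ is within one hop of $\iota z$, then $|\phi_i(v)-z_i|\le1$.*

*Proof.* The functions $u_i$ and $r$ change by at most one along an edge, and so does the median. We have $0\le r\le m-1$. Hidden nodes are at distance at least $k+1\ge m$ from $H$, so $r=0$ on them.

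By (3), $u_i(\iota z)=z_i$. If $v$ is within one hop of $\iota z$, then $|u_i(v)-z_i|\le1$ and $r(v)=m-1$. This proves the last claim when $\phi_i(v)=u_i(v)$. If $u_i(v)\ge m$, then $z_i\in\{m-1,m\}$ and $\phi_i(v)=m-1$. The case $u_i(v)\le-m$ is symmetric. ∎

For $\epsilon\in\{0,1\}$ and $\sigma\in\{-1,1\}^d$, let $z^{\epsilon,\sigma}(v)$ be the point whose $i$-th coordinate is the element of $\{\phi_i(v),\phi_i(v)+\sigma_i\}$ with parity $\epsilon$. It belongs to $Q(m)$. The *platoon* $F(v)$ is the allocation that puts one unit on $\iota z^{\epsilon,\sigma}(v)$ for each of the $2^{d+1}$ pairs $(\epsilon,\sigma)$.

**Lemma 4.** *The platoon $F(v)$ occupies every node of the box within one hop of $v$. If $v'$ is within one hop of $v$, then $F(v)$ can be changed into $F(v')$ in one move.*

*Proof.* Let $\iota z$ be within one hop of $v$. Take $\epsilon$ to be the parity of $z$. By Lemma 3 we can choose each $\sigma_i$ so that $z_i\in\{\phi_i(v),\phi_i(v)+\sigma_i\}$. Then $z=z^{\epsilon,\sigma}(v)$.

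For the second claim, compare $z^{\epsilon,\sigma}(v)$ with $z^{1-\epsilon,\sigma}(v')$. In each coordinate they differ by at most two and have opposite parity. They therefore differ by exactly one in each coordinate, so they are adjacent. ∎

**Defender Initialization:** Choose $x(0)=\sum_v y_v(0)F(v)$.

**Defender Strategy:** In round $t$, make any legal move to

$$x(t+1)=\sum_v y_v(t)F(v). \tag{4}$$

**Lemma 5.** *If $m\le k+1$, this policy maintains (2) on the $m$-box using $2^{d+1}Y$ assets of either kind.*

*Proof.* All hidden nodes have the same platoon, and the total hidden amount is $Y$ minus the visible amount. The defender can therefore compute (4).

A legal move to (4) exists. For $t=0$ the defender stays in place. For $t\ge1$, whenever the attacker has just moved an amount $a$ from $v$ to $v'$, Lemma 4 moves $aF(v)$ to $aF(v')$. These amounts are integers in the case of robots.

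Finally, (2) holds on the box at time $0$, and each node $q$ of the box satisfies
$$x_q(t+1)\ge\sum_{v:\ \operatorname{dist}(v,q)\le1}y_v(t)\ge y_q(t+1).\qquad ∎$$

*Proof of Theorem 1(a).* The region $H=Q(k+1)$ is a $(k+1)$-box in itself. Apply Lemma 5, and leave any surplus assets in place. ∎

### B. Necessary Defender Assets

The attacker will approach while threatening many targets at once. It can keep threatening two targets as long as some robot can still reach both in time. It therefore has to give up a target only when at most half of the relevant robots can still reach it. Each such halving accounts for one factor of the diameter in the size of the region.

Let $H$ be $k$-defensible by $X$ robots against $Y$ robots. We may assume that $T=\operatorname{diam}H\ge1$. Consider the attack tree whose nodes of height $h$ are the chains of node sets

$$H=P_T\supseteq P_{T-1}\supseteq\dots\supseteq P_h\ne\emptyset,\qquad \operatorname{diam}P_i\le2i .$$

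The children of a chain are its extensions by one set. In a leaf, $P_0$ is a single node, which is the label. The last set of a chain $a$ is its *threat set* $P(a)$.

Fix a winning policy in this environment, and number the robots so that each has a trajectory determined by the play. A tree node $a$ of height $h\ge1$ determines the whole play up to the defender's reply to the attacker's arrival at $a$.

For $q\in P(a)$, the *live set* $L_a(q)$ consists of the robots within distance $h-1$ of $q$ just after that reply. For an edge $e=\{q,p\}$ of $H$ contained in $P(a)$, put $L_a(e)=L_a(q)\cup L_a(p)$.

**Lemma 6.** *Let $a$ have height $h\ge1$, and consider nodes and edges in $P(a)$.*

1. *If $\operatorname{dist}(q,q')\ge2h-1$, then $L_a(q)\cap L_a(q')=\emptyset$.*
2. *If $h\ge2$, every nonempty subset of $P(a)$ whose live sets pairwise intersect is the threat set of a child of $a$. Every child $b$ satisfies $L_b(q)\subseteq L_a(q)$ for $q\in P(b)$.*
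3. *Every node has $|L_a(q)|\ge Y$, and every edge has $|L_a(e)|\ge2Y$.*

*Proof.* The first claim is the triangle inequality. It shows that a subset with pairwise intersecting live sets has diameter at most $2h-2$, so it extends the chain. Live sets shrink because a robot travels at most one hop per move.

For the third claim, let the attacker keep the node or edge in its threat set down to height one. At that point each of its one or two nodes must hold $Y$ robots. These robots were already live at $a$. ∎

We call a node $q\in P(a)$ *$j$-light at $a$* if $|L_a(q)|<2^jY$. We call an edge $e\subseteq P(a)$ *$j$-light at $a$* if $|L_a(e)|\le2^jY$. The inequality is strict for nodes and weak for edges.

Let $n_j$ and $e_j$ be the largest numbers of $j$-light nodes and of $j$-light edges at any tree node of positive height. Lemma 6 gives $n_0=e_0=0$.

**Lemma 7.** *For $j\ge1$, we have $n_j\le2^X(X+Tn_{j-1})$.*

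*Proof.* Fix a tree node $a$ and a set $W$ of fewer than $2^jY$ robots. Let $Q$ be the set of $q\in P(a)$ with $L_a(q)\subseteq W$. There are at most $2^X$ choices of $W$, so it suffices to show that $|Q|\le X+Tn_{j-1}$.

While the height is at least two, delete from $Q$ the nodes that are $(j-1)$-light at the current tree node. There are at most $n_{j-1}$ of them. Every remaining live set is a subset of $W$ of size at least $2^{j-1}Y>|W|/2$. These sets pairwise intersect. If any nodes remain, pass to the child that has them as its threat set, and repeat. Their live sets stay inside $W$.

After fewer than $T$ repetitions, either nothing remains or the height is one. In the latter case at most $X$ nodes remain, by Lemma 2. ∎

Lemma 7 already suffices when $X<2^{d+1}Y$. The matching construction, however, needs $X=2^{d+1}Y$, and then the robots may split exactly in half. We overcome such ties by following edges in place of nodes.

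**Lemma 8.** *For $j\ge1$,*
$$e_j\le2^X\Big(X^2+T\,(8^X+1)(e_{j-1}+Xn_{j-1})\Big).$$

*Proof.* Put $s=2^{j-1}Y$. Fix a tree node $a$ of height $h$ and a set $W$ of at most $2s$ robots. Let $E$ be the set of edges $e\subseteq P(a)$ with $L_a(e)\subseteq W$. It suffices to bound $|E|$ by the expression in the large parentheses.

Suppose that $h\ge2$. Take any three pairwise intersecting sets of robots $A,B,C$, not necessarily distinct. If the set
$$\{q\in P(a):\ L_a(q)\in\{A,B,C\}\}$$
is nonempty, it is the threat set of a child, by Lemma 6. Call these children *probes*. There are at most $8^X$ probes.

Delete from $E$ every edge that, at $a$ or at some probe, is $(j-1)$-light or has a $(j-1)$-light end. Degrees in $H$ are less than $X$, so at most $(8^X+1)(e_{j-1}+Xn_{j-1})$ edges are deleted.

*Claim: the ends of the remaining edges form a set of diameter at most $2h-2$.*

Suppose instead that two remaining edges $e=\{q,p\}$ and $e'=\{q',p'\}$ have $\operatorname{dist}(q,q')\ge2h-1$. Write $L=L_a$. The sets $L(q)$ and $L(q')$ are disjoint subsets of $W$, each of size at least $s$. Hence $|W|=2s$, and they partition $W$ into two halves. Since $|L(e)|>s$, the set $L(p)$ meets $L(q')$. Likewise $L(p')$ meets $L(q)$.

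The triangle inequality gives
$$\operatorname{dist}(p,q')\ge2h-2,\qquad \operatorname{dist}(p,p')\ge2h-3. \tag{5}$$
Both distances are at least $2(h-1)-1$. By Lemma 6, each of these two pairs has disjoint live sets at any child whose threat set contains the pair.

*Case 1: $|L(p)|=s$.* Let $b$ be the probe defined by $L(p),L(q'),L(q')$. Its threat set contains $p$ and $q'$. The sets $L_b(p)$ and $L_b(q')$ are disjoint by (5). Each has size at least $s$, because neither edge was deleted. But both lie in $L(p)\cup L(q')$, which has fewer than $2s$ elements. This is a contradiction. The case $|L(p')|=s$ is symmetric.

*Case 2: $|L(p)|>s$ and $|L(p')|>s$.* The three subsets $L(p),L(p'),L(q')$ of $W$ now pairwise intersect. They define a probe $b$ whose threat set contains $p$ and the edge $e'$. By (5), $L_b(p)$ is disjoint from $L_b(e')$. Since neither edge was deleted, $|L_b(p)|\ge s$ and $|L_b(e')|>s$. This contradicts $|W|=2s$ and proves the claim.

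If any edges remain, their ends are therefore the threat set of a child of $a$. Pass to this child and repeat with the remaining edges. Their live sets stay inside $W$. After fewer than $T$ repetitions, either no edge remains or the height is one. In the latter case at most $X^2$ edges remain, by Lemma 2. ∎

*Proof of Theorem 1(b).* By induction, Lemmas 7 and 8 give $n_j,e_j\le c_jT^{j-1}$ for $j\ge1$, where $c_j$ depends only on $X$ and $j$. If $X\le2^{d+1}Y$, every edge of $H$ is $(d+1)$-light at the root. Since $H$ is connected,
$$|H|\le1+e_{d+1}\le1+c_{d+1}(\operatorname{diam}H)^d. \tag{6}$$
Lemma 2 gives $\operatorname{diam}H<2^{d+1}(2k+1)$, which completes the proof. ∎

**Remark 1.** The sensing limit was used only in the last sentence. Inequality (6) also holds for $k=\infty$.

### C. Fractional Defender Strategies

With fractional assets we can no longer enumerate the sets $W$. Instead, we let the attacker imitate the defender's own movements. The resulting bound is similar in spirit to polynomial growth theorems for graphs of nonnegative Ollivier curvature (see [11] and its references), although its proof does not use them.

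*Proof of Proposition 1.* Normalize $Y=1$, take $G=H$, and fix a winning policy. We may assume that $T=\operatorname{diam}H\ge1$. Put $\beta=T/(T+1)$ and $\lambda=1/(\rho T)\le1$.

The attacker keeps its assets on one node $a_t$, where the defender must have at least one unit. In each round, with probability $\beta$, it chooses its destination according to the proportions in which the defender has just distributed the assets at $a_t$. Otherwise it moves to a uniformly random node within one hop. By Lemma 2 there are at most $\rho$ such nodes.

Fix $q\in H$. Let $B_t$ be the ball of radius $T-t$ about $q$, and let $m_t$ be the amount that $x(t)$ places in $B_t$. We show by backward induction that, after any history with $a_t\in B_t$,
$$\Pr[a_T=q\mid\text{history}]\ge\beta^{T-t}\lambda^{m_t-1}. \tag{7}$$
For $t=T$ this holds because $m_T\ge1$.

For $t<T$, let $\delta$ be the fraction of the assets at $a_t$ that end the defender's move outside $B_{t+1}$. Assets outside $B_t$ cannot enter $B_{t+1}$, so $m_{t+1}\le m_t-\delta$. Some node within one hop of $a_t$ lies in $B_{t+1}$. Hence $a_{t+1}\in B_{t+1}$ with probability at least
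$$\beta(1-\delta)+\frac{1-\beta}{\rho}=\beta(1-\delta+\lambda)\ge\beta\lambda^\delta ,$$
where we used $\lambda^\delta\le1-\delta+\delta\lambda$. Multiplying by the bound at time $t+1$ proves (7).

At $t=0$ we have $B_0=H$, so each $q$ is reached with probability at least $e^{-1}\lambda^{\rho-1}$. Summing over $q$ gives $|H|\le e(\rho T)^{\rho-1}$. Finally, $T<\rho(2k+1)$ by Lemma 2. ∎

## V. Proof of Theorem 2

All constants in this section depend only on $S$, and all arguments apply to both kinds of assets.

Let $\|\cdot\|$ be the norm whose unit ball is the convex hull of $S$. The least number of steps that sum to $z\in\mathbb Z^d$ lies between $\|z\|$ and $\|z\|+O(1)$. For the upper bound, write $z$ as a nonnegative combination of steps with total weight $\|z\|$, and round the weights down. The remainder is an integer vector of bounded norm.

Let $\gamma\in(0,1]$ be the least norm of a nonzero integer vector. Nonzero vectors of $n\mathbb Z^d$ have norm at least $\gamma n$. The images of $z,z'\in\mathbb Z^d$ in $H_n$ therefore satisfy

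$$\|z-z'\|\le\operatorname{dist}(z,z')\le\|z-z'\|+O(1)\qquad\text{if }\|z-z'\|\le\gamma n/2. \tag{8}$$

### A. Sufficient Algorithm

Suppose that the convex hull of $S$ is $A[-1,1]^d$. Then $\|Az\|=\|z\|_\infty$, and the vertices $A\sigma$, for $\sigma\in\{-1,1\}^d$, belong to $S$. Put $m=\min\{k+1,\lfloor\gamma n/4\rfloor\}$. If $m=0$, then $n$ is bounded, and we station $Y$ assets on every node. Otherwise $m$ has the same order as $\ell$.

Every integer vector whose coordinates have equal parity is a sum of sign vectors, so $A$ maps it into $\mathbb Z^d$. By (8), each map $z\mapsto v+Az \pmod n$, with $v\in\mathbb Z^d$, defines an $m$-box in $H_n$.

The lattice $2A\mathbb Z^d$ has finite index $p$ in $\mathbb Z^d$, so it contains $p\mathbb Z^d$. Thus $AQ(m)$ contains every point of $p\mathbb Z^d$ of norm at most $m$. In particular it contains $p\{0,\dots,\lfloor c'm\rfloor\}^d$ for some constant $c'>0$. It follows that $p^d$ translates of the box cover a cube of side at least $c'm$, and that $O((n/\ell)^d)$ boxes cover $H_n$.

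Running the policy of Lemma 5 on each box with its own assets proves the upper bound in (a).

### B. Necessary Defender Assets

A ball of radius $R$ in $H_n$ has $O((R+1)^d)$ nodes. Choose a maximal set $Z$ of nodes that are pairwise more than $4(k+1)$ apart, taking a single node if $k=\infty$. Then

$$|Z|\ge c\,(n/\ell)^d. \tag{9}$$

Lemma 2 now gives the lower bound in (a). For (b), we show that the attacker can multiply the cost at each node of $Z$ through a sequence of ever smaller feints.

Fix an integer $M\ge2$ and a number $\theta\in(0,1/10]$. An *$r$-fork at $v$* is a list of nodes $v_1=v,v_2,\dots,v_M$ of $H$, at mutual distance at most $2r$, such that no node of $H$ is within distance $(1+10\theta)r$ of all of them.

**Lemma 9.** *Let $r_j=\theta^{j-1}r_1$ for $1\le j\le J$, with $r_J\ge1/\theta$. Suppose that $H$ has an $r_j$-fork at every node, for every $j$. Let $Z$ be a nonempty set of nodes that are pairwise more than $2k+10r_1$ apart. If $H$ is $k$-defensible with ratio $\rho$, then*
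$$\rho\ge|Z|\Big(\frac{M}{M-1}\Big)^J .$$

*Proof.* **The environment.** For each $z\in Z$ we define nodes $p_w$, indexed by words $w$ of length at most $J$ over $\{1,\dots,M\}$. Start with $p_\emptyset=z$. For $|w|=j-1$, let $p_{w1},\dots,p_{wM}$ be an $r_j$-fork at $p_w$.

Let $P_w$ be the set of nodes $p_{w'}$ such that $w'$ extends $w$ and has length $J$. Summing a geometric series shows that $P_\emptyset$ lies within distance $3r_1$ of $z$. Likewise, $P_w$ lies within distance $3\theta r_j$ of $p_w$ when $|w|=j\ge1$.

Put $h_j=\lceil(1+3\theta)r_j\rceil$ and $h_{J+1}=0$. These numbers strictly decrease, and
$$h_j\le(1+4\theta)r_j,\qquad 2h_{j+1}\le3\theta r_j,\qquad \operatorname{diam}P_w\le2h_{|w|+1}.$$

Place a tree node for $w$ at height $h_{|w|+1}$, and join it by descending paths to those for $w1,\dots,wM$. A word of length $J$ is a leaf with label $p_w$. If $|Z|=1$, this is the whole tree. Otherwise $k$ is finite, and we join the trees of all $z\in Z$ by paths to a common root at height $T>\max\{k,h_1,\operatorname{diam}H\}$. The result is an attack tree.

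**No node serves all branches.** Let $|w|=j-1$. We claim that no node $v$ of the environment is within distance $h_j-1$ of all the sets $P_{w1},\dots,P_{wM}$.

If $v\in H$ were such a node, it would be within distance $h_j+3\theta r_j$ of every $p_{wi}$. This contradicts the fork property.

If $v\notin H$, the $M$ short paths from $v$ stay below height $h_j$. They therefore all first enter $H$ in the same set $P_{w'}$ with $|w'|=j$, possibly one that belongs to another node of $Z$. Any fixed node of $P_{w'}$ is then within distance
$$2h_{j+1}+h_j+3\theta r_j\le(1+10\theta)r_j$$
of every $p_{wi}$. This is again a contradiction.

**Counting assets.** Fix a winning policy. Consider the state just after the defender replies to the attacker's arrival at the tree node for $w$, where $|w|=j-1$. Let $R(w)$ be the amount of defender assets within distance $h_j-1$ of $P_w$. Let $R_i$ be the amount within that distance of $P_{wi}$. By the claim,
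$$R_1+\dots+R_M\le(M-1)R(w).$$

The attacker may take any branch $i$, and assets travel at most one hop per move. Hence $R_i\ge R(wi)$ if $j<J$, and $R_i\ge Y$ if $j=J$. It follows that
$$R(\emptyset)\ge\big(M/(M-1)\big)^JY.$$
This proves the lemma when $|Z|=1$.

Otherwise put $\kappa=\max\{k,h_1\}$. The state $x(T-\kappa)$ is chosen while the attacker is hidden, so it is the same for every $z\in Z$. In this state, the assets later counted in $R(\emptyset)$ lie within distance $\kappa$ of $P_\emptyset$. They therefore lie within distance $\kappa+3r_1\le k+5r_1$ of $z$. These balls are disjoint, so the amounts add. ∎

**Lemma 10.** *If the convex hull of $S$ is not a parallelepiped, there are $M$, $\theta$ and $r_0\ge1/\theta$ such that $H_n$ has an $r$-fork at every node whenever $r_0\le r\le\gamma n/8$.*

*Proof.* We use Nachbin's theorem [12]: if every family of pairwise intersecting closed balls in a finite-dimensional real normed space has a common point, then the unit ball is a parallelepiped.

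By this theorem and compactness, our norm admits finitely many pairwise intersecting balls $B(c_i,t_i)$ with no common point. We first make the radii equal, a known reduction (compare [13]). Take $t>\max_i t_i$ and put
$$U=\bigcup_iB(c_i,t-t_i).$$
This set has diameter at most $2t$. It lies in no ball of radius $t$, since the center of such a ball would belong to every $B(c_i,t_i)$. By compactness, some finite subset of $U$ lies in no ball of radius $t$.

After translating and rescaling this subset, we obtain points $u_1=0,u_2,\dots,u_M$ and a number $\theta\in(0,1/10]$ with
$$\|u_i-u_j\|<2,\qquad \min_{x\in\mathbb R^d}\ \max_i\|x-u_i\|>1+10\theta .$$

Round each $ru_i$ to a nearest integer vector $z_i$. The inequalities are strict, so they absorb all bounded errors once $r$ is at least some $r_0\ge1/\theta$. Thus the $z_i$ are at most $2r$ steps apart, and no point is within norm distance $(1+10\theta)r$ of all of them.

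Suppose that a node of $H_n$ is within distance $(1+10\theta)r\le2r$ of all their images. Since $z_1=0$, this node has a representative $x$ with $\|x\|\le2r$. Then $\|x-z_i\|\le4r\le\gamma n/2$ for all $i$, and (8) gives a contradiction. So the images of the $z_i$ form an $r$-fork at $0$. Translation gives one at every node. ∎

*Proof of Theorem 2(b).* Take $r_1=\gamma\ell/8$ and
$$\alpha=\frac{\log\big(M/(M-1)\big)}{\log(1/\theta)}>0 .$$
If $r_1<r_0$, then $\ell$ is bounded, and (9) with Lemma 2 suffices.

Otherwise let $J$ be the largest integer with $\theta^{J-1}r_1\ge r_0$. Then
$$\big(M/(M-1)\big)^J=\theta^{-\alpha J}>(r_1/r_0)^\alpha .$$
Since $2k+10r_1\le4(k+1)$, Lemmas 9 and 10 apply to the set $Z$ in (9). They give $\rho(n,k)\ge c\,(n/\ell)^d\ell^\alpha$ after adjusting $c$. ∎

## VI. Illustrative Scenarios

We describe three scenarios, each with a single attacking robot.

In scenario (a), eight robots have horizon $k=20$. By (1), the longest path they can defend has $88$ nodes. The policy of Section IV-A instead defends a diamond-shaped patch of the square lattice with $925$ nodes. Theorem 1 shows that no shape lets these eight robots improve on quadratic growth in $k$.

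In scenario (b), the team is doubled to sixteen robots with the same horizon. The longest defensible path grows to $216$ nodes. The three-dimensional box $Q(21)$, which the team can also defend, has $19{,}909$ nodes.

In scenario (c), the region is a large cubic lattice torus. If $G=H$, seven robots suffice: they occupy the attacker's node and its six neighbors, and copy its steps. In a larger environment, the attacker can stand at distance $2s$ from each of the four nodes
$$(s,s,s),\quad(s,-s,-s),\quad(-s,s,-s),\quad(-s,-s,s).$$
This creates no shortcut, because these nodes are $4s$ apart. From any lattice node their distances sum to at least $12s$, so one of them is at least $3s$ away. Each robot on the lattice must therefore give up one of the four targets. Lemma 9 repeats this feint near the chosen target at smaller and smaller scales, and so defeats any fixed team once $n$ is large.

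## VII. Conclusions and Future Work

We studied how much territory can be held in the dDAB game with a given force and sensing horizon, when the defense must succeed in every environment without shortcuts. For indivisible robots at ratio $2^{d+1}$, the answer is of order $k^d$ nodes. For either kind of asset, we showed that a lattice torus obtains the full benefit of sensing exactly when the convex hull of its steps is a parallelepiped.

Three questions remain. For ratios above four that are not powers of two, our bounds on the exponent differ by one. For fractional assets on arbitrary regions, we do not know whether the exponent is logarithmic in the ratio, since Proposition 1 gives only a linear bound. Finally, we have not determined the best $\alpha$ in Theorem 2, even for the triangular lattice.

## References

[1] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, pp. 1–24, 2006.

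[2] D. Shishika, Y. Guan, M. Dorothy, and V. Kumar, "Dynamic Defender-Attacker Blotto game," arXiv:2112.09890, 2021.

[3] Y. Guan, D. Shishika, J. R. Marden, M. Dorothy, P. Tsiotras, and V. Kumar, "Dynamic adversarial resource allocation: the dDAB game," arXiv:2304.02172, 2023.

[4] A. K. Chen, B. L. Ferguson, D. Shishika, M. Dorothy, J. R. Marden, G. J. Pappas, and V. Kumar, "Path defense in dynamic Defender-Attacker Blotto games (dDAB) with limited information," arXiv:2204.04176, 2022.

[5] M. Aigner and M. Fromme, "A game of cops and robbers," *Discrete Applied Mathematics*, vol. 8, 1984.

[6] S. González Hermosillo de la Maza and B. Mohar, "Guarding isometric subgraphs and Cops and Robber in planar graphs," arXiv:2406.01068, 2024.

[7] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

[8] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm," *Machine Learning*, vol. 2, pp. 285–318, 1988.

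[9] P. Balister, B. Bollobás, B. Narayanan, and A. Shaw, "Catching a fast robber on the grid," *Journal of Combinatorial Theory, Series A*, vol. 152, pp. 341–352, 2017.

[10] N. Cohen, F. Mc Inerney, N. Nisse, and S. Pérennes, "Study of a combinatorial game in graphs through linear programming," in *28th International Symposium on Algorithms and Computation (ISAAC)*, 2017.

[11] Y. Ding, S. Liu, and C. Zhou, "A short proof of polynomial growth under nonnegative Ollivier–Ricci curvature," arXiv:2612.15157, 2026.

[12] L. Nachbin, "A theorem of the Hahn–Banach type for linear transformations," *Transactions of the American Mathematical Society*, vol. 68, pp. 28–46, 1950.

[13] W. J. Davis, "A characterization of $P_1$ spaces," *Journal of Approximation Theory*, vol. 21, pp. 315–318, 1977.
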